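# Asymptotic Fair Division: When Are Chores Easy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ chores are divided among $n$ agents whose additive disutilities are drawn independently from a fixed distribution on $[0,1]$. Manurangsi and Suksompong showed that if the density is bounded above and below, then $m\ge 2n$ suffices for an envy-free allocation to exist with high probability. We ask which distributions make chores this easy. For every non-atomic distribution, we determine up to a constant factor the threshold beyond which envy-free allocations exist with high probability. If the density is bounded above, the threshold is linear exactly when the distribution function $F$ is positive on $(0,1]$ and $\log F(x/2)=O(\log F(x))$ as $x\to0$. For some irregular distributions, linearly many chores suffice only because a few agents can take polynomially many chores each. We also show that if $m\ge2n$ is a multiple of $n$, then non-atomicity alone suffices, for both chores and goods.

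## 1 Introduction

An allocation is *envy-free* if nobody would rather have someone else's bundle. Since indivisible items do not always admit such an allocation, Dickerson et al. [2014] proposed studying random instances. They showed that with $n$ agents, $m=\Omega(n\log n)$ goods suffice with high probability. For *PDF-bounded* distributions, whose density on $[0,1]$ lies between two positive constants, Manurangsi and Suksompong [2020; 2021] located the threshold for goods at $\Theta(n\log n/\log\log n)$. Multiples of $n$ are exceptional, since for them $m\ge2n$ is enough.

The same authors later found that chores are easier. For PDF-bounded disutilities, every $m\ge 2n$ suffices, regardless of divisibility [Manurangsi and Suksompong, 2025]. Their proof relies on each agent finding some chores nearly free. For tasks such as teaching a course or covering a shift, nearly free chores may be very rare or absent. This raises the question that we study:

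> *For which distributions are chores easy, and how many chores are needed for the others?*

To our knowledge, this question has not been considered. The model has been extended to distributions that vary across agents [Bai and Gölz, 2022] or items [Kale et al., 2026], and to subsidies [Wu, 2026], but the existence results with $o(n\log n)$ items retain assumptions on the density or the tail. Results for randomly renamed valuations [Benadè et al., 2024; Manurangsi, 2026] avoid such assumptions, but require divisibility and more than $n^2$ items. For a general non-atomic distribution of disutilities, the known bounds on the threshold are about $1.1256n$ and $O(n\log n)$.

### 1.1 Our Contributions

Disutilities are additive and are drawn independently from a fixed non-atomic distribution $\mathcal D$ on $[0,1]$. Let $F$ be its distribution function and $Q$ its quantile function. Define
$$q_n=n\int_0^{1/n}Q(u)\,du,$$
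the average cost within the cheapest $1/n$ fraction of the distribution. For an integer $r\ge2$, consider the following *spreading* and *absorbing* conditions:

$$(1+1/r)\,q_n\le Q(n^{-1/r});\tag{S$_r$}$$

$$np\,Q(p)\le Q\Big(\min\big\{\tfrac12,\,(p\log n)^{1/r}\big\}\Big)\quad\text{for some }p\in[n^{-1/3},1].\tag{A$_r$}$$

Roughly, (S$_r$) says that $r+1$ of an agent's best chores cost her less than the cheapest of $n$ random bundles of size $r$. Condition (A$_r$) says that a team of about $1/p$ agents can take $n$ chores, with each member paying less than she would for one moderately costly chore.

Let $\sigma(n)$ be the least $r\ge2$ satisfying (S$_r$), and let $\kappa(n)$ be the least $r\ge2$ satisfying (S$_r$) or (A$_r$). We always have $\kappa(n)\le\sigma(n)=o(\log n)$. Our first two results show that the threshold is $\Theta(n\kappa(n))$.

**Theorem 1.1.** *For every non-atomic $\mathcal D$, if $m\ge250\,\kappa(n)\,n$, then an envy-free allocation exists with high probability.*

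**Theorem 1.2.** *For every non-atomic $\mathcal D$, there is a constant $C$ with the following property. If $s$ is an integer with $0\le s\le\kappa(n)/C$ and $(s+\frac14)n\le m\le(s+\frac34)n$, then with high probability there is no envy-free allocation.*

Under a mild assumption, which holds whenever the density is bounded above, only the spreading condition matters. The easy distributions then have a simple description.

**Theorem 1.3.** *Let $\mathcal D$ be non-atomic, with $F(x)=O(x^c)$ as $x\to0$ for some $c>0$. Then $\kappa(n)=\Theta(\sigma(n))$. Moreover, the threshold is $O(n)$ if and only if there is a constant $C$ such that*
$$F(x/2)\ge F(x)^C>0\quad\text{for all sufficiently small }x>0.\tag{1}$$

The table below gives examples, where $a\in(0,1)$ and $\gamma>0$ are constants.

| Quantile function $Q(u)$ | Order of the threshold |
|---|---|
| $u^{1/\gamma}$ | $n$ |
| $(1+\log\frac1u)^{-1/\gamma}$ | $n$ |
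| $1/\log(e+\log\frac1u)$ | $n\log\log n/\log\log\log n$ |
| $a+(1-a)(1+\log\frac1u)^{-1/\gamma}$ | $n(\log n)^{1/(1+\gamma)}$ |
| $a+(1-a)u$, i.e., uniform on $[a,1]$ | $n\log n/\log\log n$ |
| $a+(1-a)e^{1-1/u}$ | $n\log n/\log\log\log n$ |

The third distribution has a bounded density that is positive on $(0,1]$, yet linearly many chores do not suffice. The fifth is as hard as PDF-bounded goods, and the sixth is harder.

The assumption on $F$ in Theorem 1.3 cannot be dropped. Proposition 4.1 gives a distribution that violates (1) and still has a linear threshold. For infinitely many $n$ and a suitable $m=O(n)$, its envy-free allocations are likely to exist, but all of them give some agent $\Omega(n^{3/4})$ chores.

For the second row of the table, we find the exact constant. It can be any integer $k\ge2$.

**Theorem 1.4.** *Let $\gamma_s=\log s/\log(1+1/s)$. Let $k\ge2$ be an integer, and let $F(x)=\exp(1-x^{-\gamma})$ with $\gamma_{k-1}<\gamma<\gamma_k$. Fix a non-integer $c>0$ and let $m=\lfloor cn\rfloor$. With high probability, an envy-free allocation exists if $c>k$ and does not exist if $c<k$.*

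Finally, we show that the choice of distribution is irrelevant for multiples of $n$ from $2n$ onward. Manurangsi and Suksompong [2020, Theorem 3.1] proved the following result under polynomial upper and lower bounds on the tail. We remove both assumptions.

**Theorem 1.5.** *For every non-atomic $\mathcal D$, if $m\ge2n$ is a multiple of $n$, then an envy-free allocation exists with high probability. The same holds for goods with utilities drawn from $\mathcal D$.*

### 1.2 Overview of Proofs

For non-existence **(Theorem 1.2)**, we use a first-moment argument in the style of Manurangsi and Suksompong [2020]. It shows that in any allocation, few agents can find all small bundles costly. Wu [2026, Lemma 5] uses a related estimate for goods. If spreading fails, a count of total cost forces a few agents to hold linearly many chores. If absorbing also fails, applying the same estimate at every scale shows that they cannot do so.

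For the divisible case **(Theorem 1.5)**, we match agents to cheap chores. As in Manurangsi and Suksompong [2020], we discard edges on 4-cycles and count edges to verify Hall's condition. Without tail assumptions this is not enough, because one exceptionally cheap chore can make another agent's bundle attractive. We therefore choose the last chore of each bundle so that anyone attracted by one of its chores is deterred by another.

For general $m$ **(Theorem 1.1)**, we give one construction per condition. Under (S$_r$), we follow the two-stage plan of Manurangsi and Suksompong [2025]: allocate equal numbers of chores, then give the remainder to agents who have slack. Here the slack must be accumulated over many rounds. Under (A$_r$), a small team takes the remainder. Everyone else receives packages of chores that the whole team finds costly, and we find these packages using a fractional matching.

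## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the agents and $M$ the set of $m$ chores. Agent $i$ has cost $d_i(j)$ for chore $j$, and $d_i(B)=\sum_{j\in B}d_i(j)$ for a bundle $B$. An allocation is a partition $(A_1,\dots,A_n)$ of $M$. It is envy-free if $d_i(A_i)\le d_i(A_{i'})$ for all $i,i'$. By additivity, the union of envy-free allocations of disjoint sets of chores is envy-free.

Let $Q(u)=\min\{x:F(x)\ge u\}$ for $u\in(0,1]$, and let $a=\lim_{u\to0}Q(u)$ be the minimum of the support. Since $\mathcal D$ is non-atomic, $F(Q(u))=u$ and $Q$ is strictly increasing. We write $d_i(j)=Q(U_i(j))$, where the *ranks* $U_i(j)$ are independent and uniform on $(0,1)$.

Logarithms are natural, and $x^+=\max\{x,0\}$. "With high probability" (w.h.p.) means with probability tending to $1$ along any sequence of parameters that satisfies the hypotheses and has $n\to\infty$. We assume throughout that $n$ is sufficiently large.

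Both (S$_r$) and (A$_r$) remain true when $r$ increases. For fixed $\delta\in(0,1)$ and $r=\lceil\log n/\log(1/\delta)\rceil$, the left side of (S$_r$) tends to $a$, while the right side is at least $Q(\delta)>a$. Since $\delta$ is arbitrary, $\sigma(n)=o(\log n)$.

### 2.1 Concentration Inequalities

Besides the inequalities of Markov and Chebyshev, we use the following standard bound.

**Lemma 2.1** (Chernoff bound). *Let $X$ be a sum of independent random variables in $[0,1]$, and let $0<\eta\le1$. If $\mu\ge\mathbb E[X]$, then $\Pr[X\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3}$. If $0\le\mu\le\mathbb E[X]$, then $\Pr[X\le(1-\eta)\mu]\le e^{-\eta^2\mu/2}$.*

### 2.2 Matchings in Random Graphs

Consider a bipartite graph with $w\le n$ vertices on each side. A *Hall pair* consists of a left set $S$ and a right set $T$ with $|S|+|T|=w+1$. Its *order* is $t=\min\{|S|,|T|\}$. There are at most $2n^{2t}$ Hall pairs of order $t$, and each has $|S||T|\ge tw/2$. The next lemma is a version of the argument of Erdős and Rényi [1964].

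**Lemma 2.2.** *Suppose that in a random such graph, each Hall pair of order $t$ spans no edge with probability at most $n^{-5t}$. Then a perfect matching exists with probability $1-O(n^{-3})$. This applies in particular if edges appear independently with probability at least $10\log n/w$.*

*Proof.* By Hall's theorem, a graph without a perfect matching has a Hall pair that spans no edge. This has probability at most $\sum_{t\ge1}2n^{-3t}$. For independent edges of probability $p\ge10\log n/w$, we have $(1-p)^{tw/2}\le n^{-5t}$. ∎

To match fewer than $w$ chores to $w$ agents, we apply the lemma after adding dummy chores.

## 3 Arbitrary Distributions

This section proves Theorems 1.1, 1.2 and 1.5.

### 3.1 Non-Existence

Given $s$, call a bundle *small* if it has at most $s$ chores. An agent is *$u$-shielded* in an allocation if every small bundle contains a chore whose rank for her exceeds $u$. In an envy-free allocation, an agent who is not $u$-shielded has cost at most $sQ(u)$. If a small bundle exists, every agent has cost at most $s$.

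**Lemma 3.1.** *Fix $\epsilon\in(0,1)$. Suppose that $1\le s\le\log n$, $m\le(s+1-\epsilon)n$, and $n^{\epsilon-1}\le u^s<1$. With probability at least $1-1/n$, every allocation has at most $5su^{-s}\log n$ agents who are $u$-shielded.*

*Proof.* At most $m/(s+1)$ bundles are not small, so at least $w=\lceil\epsilon n/(s+1)\rceil$ are small. Let $K=\lceil5su^{-s}\log n\rceil$ and $Z=u^sKw$.

Fix $w$ disjoint sets of at most $s$ chores, and fix $K$ agents. The probability that each of these agents has a chore of rank above $u$ in each set is at most $(1-u^s)^{Kw}\le e^{-Z}$. The sets can be chosen in at most $(m+1)^{sw}\le n^{2sw}\le e^{2Z/5}$ ways. Since $u^sw\ge5\log n$, the agents can be chosen in at most $n^K\le e^{Z/5}$ ways. The union bound gives $e^{-2Z/5}\le1/n$. ∎

Next, we show that if spreading fails, envy-free allocations must be very unbalanced.

**Lemma 3.2.** *Suppose that (S$_r$) fails, $1\le s\le r/40$, and $(s+\frac14)n\le m\le(s+\frac34)n$. W.h.p., in every envy-free allocation, some set of at most $n^{1/4}$ agents holds at least $n/8$ chores.*

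*Proof.* Note that $r<\sigma(n)=o(\log n)$. Let $b=Q(n^{-1/r})$ and $W_j=(b-\min_i d_i(j))^+$. We have $q_n\le Q(1/n)\le b<(1+1/r)q_n$. The smallest rank of a chore has density at most $n$, so
$$\mathbb E[W_j]\le n\int_0^{1/n}(b-Q(v))\,dv+\big(b-Q(1/n)\big)\le2(b-q_n)\le\frac{2b}{r}.$$
The variables $W_j\in[0,b]$ are independent. By Chebyshev's inequality, w.h.p. $\sum_jW_j\le2mb/r+bn^{2/3}$.

Apply Lemma 3.1 with $\epsilon=1/4$ and $u=n^{-1/(5s)}$. W.h.p., in every envy-free allocation the set $B$ of $u$-shielded agents has size at most $5sn^{1/5}\log n\le n^{1/4}$. Every other agent has cost at most $sQ(u)\le sb$. If $M'$ is the set of chores held outside $B$, then
$$b|M'|-\sum_jW_j\le\sum_{j\in M'}\min_id_i(j)\le nsb.$$
Since $2m/r\le4sn/r\le n/10$, we get $|M'|\le sn+n/8$. Hence $B$ holds at least $n/8$ chores. ∎

*Proof of Theorem 1.2.* If $s=0$, some bundle is empty, and any agent who holds a chore envies it. So let $s\ge1$ and $r=\kappa(n)-1\ge(C-1)s$, where $C\ge41$. Both (S$_r$) and (A$_r$) fail.

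For $\ell\ge0$, let $p_\ell=2^{-r-\ell}/\log n$ and $u_\ell=2^{-1-\ell/r}$. Since $p_0=n^{-o(1)}$, there is a largest index $L$ with $p_L\ge n^{-1/3}$, and $L=O(\log n)$. The failure of (A$_r$) gives
$$np_\ell\,Q(p_\ell)>Q(u_\ell)\qquad(0\le\ell\le L).\tag{2}$$
By Lemmas 2.1 and 3.1, w.h.p. the following hold for all $\ell\le L$. (Lemma 3.1 applies because $u_\ell^s\ge u_\ell^r\ge n^{-1/3}$.)

- Every agent has at most $2mp_\ell$ chores of rank at most $p_\ell$.
- Every allocation has at most $5s2^{s+\ell/2}\log n$ agents who are $u_\ell$-shielded.

Suppose that an envy-free allocation exists. An agent who holds at least $4mp_\ell$ chores has cost at least $2mp_\ell Q(p_\ell)$, which exceeds $sQ(u_\ell)$ by (2). She is therefore $u_\ell$-shielded. Let $\Gamma=8+1/Q(1/2)$. Nobody holds $\Gamma mp_0$ or more chores, since her cost would be at least $mp_0Q(p_0)/Q(1/2)>s$.

Call an agent *busy* if she holds at least $4mp_L$ chores. For a busy agent, take the least $\ell$ such that she holds at least $4mp_\ell$ chores. She is $u_\ell$-shielded and holds at most $\Gamma mp_\ell$ chores. Since $m\le2sn$, the busy agents together hold at most
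$$\sum_{\ell=0}^L\Gamma mp_\ell\cdot5s2^{s+\ell/2}\log n\le35\,\Gamma s^22^{s-r}n\le35\,\Gamma\,2^{4-C}n$$
chores. This is at most $n/16$ if $C$ is large enough in terms of $\Gamma$.

Any $n^{1/4}$ agents who are not busy hold at most $n^{1/4}\cdot8mn^{-1/3}=o(n)$ chores. Thus no set of at most $n^{1/4}$ agents holds $n/8$ chores. By Lemma 3.2, w.h.p. no envy-free allocation exists. ∎

### 3.2 Existence

We begin with blocks of $2n$ or $3n$ chores. Fix $\epsilon\in(0,0.1]$ and let
$$p_-=\frac{20\log n}{n},\qquad p_+=n^{\epsilon-1},\qquad\delta=\frac{\epsilon}{1500},\qquad h=\lfloor n/2\rfloor.$$
A chore is *cheap* for an agent if its rank is at most $p_+$, and *very cheap* if its rank is at most $p_-$. Let $G$ be the bipartite graph of cheap pairs. We take $\epsilon=0.1$ except in Section 4.3.

> **Algorithm 1.** The input consists of sets $M^1,\dots,M^s$ of $n$ chores each, where $s\in\{2,3\}$.
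>
> 1. Agents $1,\dots,h$ in turn take their cheapest chore among the first $h$ remaining chores of $M^1$. Afterwards, fail if some pick is not very cheap for its owner.
> 2. Match the other agents to the rest of $M^1$ using very cheap pairs. If $s=3$, also match all agents to $M^2$ using very cheap pairs. Let $P_i$ be the current bundle of agent $i$, and let $x_i$ be her chore from $M^1$.
> 3. Call $(i,j)\in N\times M^s$ a *candidate* if it is an edge of $G$ that lies on no 4-cycle of $G$. Call a candidate *safe* if, for all $i'\ne i$:
>    - if some chore of $P_i$ is very cheap for $i'$, then $U_{i'}(j)\ge\delta$;
>    - if $j$ is very cheap for $i'$, then $U_{i'}(x_i)\ge\delta$.
> 4. Match all agents to $M^s$ using safe pairs.
>
> Each matching is chosen from its graph by a fixed rule. Fail if one does not exist.

**Lemma 3.3.** *Algorithm 1 succeeds with probability $1-O(n^{-2})$, and then gives each agent $s$ cheap chores. Its output is envy-free provided that*
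$$Q(\delta)-a\ge3\big(Q(p_+)-a\big).\tag{3}$$
*This holds for any non-atomic distribution on $[0,\infty)$, even one that depends on $n$.*

*Proof.* We first check envy-freeness. Agent $i'$ has cost at most $(s-1)Q(p_-)+Q(p_+)$. Consider another bundle $A_i=P_i\cup\{j\}$.

- *Case I: no chore of $A_i$ is very cheap for $i'$.* Since $(i,j)$ lies on no 4-cycle, $x_i$ and $j$ are not both cheap for $i'$. Hence $d_{i'}(A_i)\ge(s-1)Q(p_-)+Q(p_+)$.
- *Case II: some chore of $A_i$ is very cheap for $i'$.* By safety and (3), we have $d_{i'}(A_i)\ge Q(\delta)+(s-1)a\ge sQ(p_+)$.

We now bound the failure probability, which depends only on the ranks. The ranks of each agent are independent of the picks made before her turn. So Step 1 fails with probability at most $h(1-p_-)^h=O(n^{-3})$, and Step 2 fails with probability $O(n^{-3})$ by Lemma 2.2. We claim that the following also hold with probability $1-O(n^{-2})$.

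(i) Each vertex lies in at most $\Delta=120\log n$ very cheap pairs.

(ii) Each Hall pair of order $t$ between $N$ and $M^s$ spans at least $tn^\epsilon/4$ edges of $G$.

(iii) Each vertex is incident to at most 16 edges that lie on 4-cycles of $G$.

Properties (i) and (ii) follow from Lemma 2.1 and the union bound. For (iii), condition on the neighborhood of a vertex $v$. It has size at most $6n^{0.1}$, except with probability $e^{-n^{0.1}}$. Independently, each of the at most $3n$ other vertices on the side of $v$ shares at least $y$ neighbors with $v$ with probability at most $(6n^{-0.8})^y$. Hence, except with probability
$$(3n\cdot36n^{-1.6})^5+3n(6n^{-0.8})^5=O(n^{-3}),$$
at most four vertices share two or more neighbors with $v$, and none shares five. A union bound over $v$ gives (iii).

Now reveal $G$ and the ranks of its edges. This determines (i)–(iii), whether Steps 1–2 succeed, and their outcome if they do. Assume that all of these are favorable. The unrevealed ranks are independent and uniform on $(p_+,1)$.

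Each Hall pair of order $t$ spans at least $tn^\epsilon/4-16t\ge tn^\epsilon/5$ candidates. The safety of a candidate depends on at most $3\Delta$ ranks. All of them are unrevealed, since otherwise the candidate would lie on a 4-cycle. So a candidate is safe with probability at least $(1-\delta)^{3\Delta}\ge n^{-720\delta}\ge n^{-\epsilon/2}$.

A rank of agent $i'$ is relevant to at most $\Delta$ candidates, since each of them corresponds to a different chore that is very cheap for $i'$. We can therefore greedily select at least a $1/(4\Delta^2)$ fraction of the candidates of a Hall pair so that they depend on disjoint sets of ranks. The pair spans no safe edge with probability at most
$$\exp\left(-\frac{tn^{\epsilon/2}}{20\Delta^2}\right)\le n^{-5t}.$$
By Lemma 2.2, Step 4 fails with probability $O(n^{-3})$. ∎

*Proof of Theorem 1.5.* For fixed $\mathcal D$, condition (3) holds because $Q(p_+)\to a<Q(\delta)$. If $m\le n^2$, split the chores into at most $n$ blocks of size $2n$ or $3n$ and apply Lemma 3.3 to each. All bundles have the same size, so the result for goods follows by replacing each utility $x$ with the cost $1-x$.

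If $m>n^2$, we use the argument of Dickerson et al. [2014] and give each chore to the agent who finds it cheapest. Let $\mu_\ell$ be the expected minimum of $\ell$ samples from $\mathcal D$, so that $\mu_n\le\mu_2<\mu_1$. For $i\ne i'$, symmetry gives
$$\mathbb E[d_i(A_i)]=\frac{m\mu_n}{n}\le\frac{m\mu_2}{n},\qquad\mathbb E[d_i(A_{i'})]=\frac{m(\mu_1-\mu_n/n)}{n-1}\ge\frac{m\mu_1}{n}.$$
Each of these costs is a sum of independent variables in $[0,1]$. By Lemma 2.1, $i$ envies $i'$ with probability $e^{-\Omega(m/n)}$, and a union bound completes the proof. For goods, replace minima by maxima. ∎

We next handle the remainder under the spreading condition.

**Lemma 3.4.** *Suppose that (S$_r$) holds with $r=o(\log n)$. Let $R=80(r+1)$ and $2Rn\le m<(2R+1)n$. Then w.h.p. an envy-free allocation exists.*

*Proof.* Let $z=Q(p_+)$ and $b=Q(n^{-1/r})$. Then $q_n\le z\le b$, and (S$_r$) gives $b-q_n\ge b/(r+1)$. Run Algorithm 1 on $R$ disjoint blocks of $2n$ chores, indexed by $\tau$. W.h.p. all runs succeed. Let $A^\tau$ be the allocation of block $\tau$, and let $A$ be the union of these allocations.

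For $i\le h$, define the *saving* $g_i^\tau=(z-d_i(x_i^\tau))^+$. Each pick in Step 1 is the best of $h$ fresh samples, so the savings are independent and lie in $[0,z]$. Moreover,
$$\mathbb E[g_i^\tau]\ge\int_0^{1/n}(z-Q(v))\,h(1-v)^{h-1}\,dv\ge\frac{z-q_n}{4}.$$
Thus $g_i=\sum_\tau g_i^\tau$ has mean $\nu\ge R(z-q_n)/4$ and variance at most $z\nu$. Chebyshev's inequality gives
$$\Pr[g_i<\nu/2-2z]\le\frac{z\nu}{(\nu/2+2z)^2}\le\frac14.$$
By Lemma 2.1, w.h.p. at least $n/3$ agents satisfy $g_i\ge R(z-q_n)/8-2z$. Call them *helpers*.

W.h.p., the following two properties also hold for all distinct $i,i'$.

- At most four chores are cheap for both agents. The total failure probability is at most $n^2m^5p_+^{10}=o(1)$.
- Fewer than $R/2$ blocks have $p_+<U_i(x_{i'}^\tau)\le n^{-1/r}$. Indeed, revealing the cheap pairs and their ranks determines the chores $x_{i'}^\tau$. These events are then independent over $\tau$, and each has probability at most $n^{-1/r}$. As $r=o(\log n)$, the failure probability per pair is at most $2^Rn^{-R/(2r)}\le n^{-R/(4r)}\le n^{-20}$.

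Fix a helper $i$ and an agent $i'\ne i$. The difference $d_i(A_{i'}^\tau)-d_i(A_i^\tau)$ is nonnegative in every block, and $d_i(A_i^\tau)\le2z-g_i^\tau$. In all but at most four blocks, both chores of $i'$ cost $i$ at least $z$, so the difference is at least $g_i^\tau$. In at least $R/2-4$ of those blocks, $x_{i'}^\tau$ costs $i$ at least $b$, which adds $b-z$. Hence
$$d_i(A_{i'})-d_i(A_i)\ge g_i-4z+\Big(\frac R2-4\Big)(b-z)\ge\frac R8(b-q_n)-6b\ge4b.$$

Fewer than $n$ chores remain, and their ranks are independent of the blocks. Split them into three groups of size at most $\lceil n/3\rceil$. By Lemma 2.2, w.h.p. each group can be matched to helpers using cheap pairs. Each helper's cost rises by at most $3z\le4b$, the other agents' costs are unchanged, and no bundle becomes cheaper for anyone. The allocation therefore remains envy-free. ∎

The absorbing condition needs a different construction.

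**Lemma 3.5.** *Suppose that (A$_r$) holds with $r=o(\log n)$, and let $20rn\le m<(20r+1)n$. Then w.h.p. an envy-free allocation exists.*

*Proof.* Let $p$ be as in (A$_r$), and let $u=\min\{1/2,(p\log n)^{1/r}\}$. Since $a\le Q(p)\le1/(np)\le n^{-2/3}$ for arbitrarily large $n$, we have $a=0$. Call the first $K=\lceil4/p\rceil$ agents *absorbers* and the other $n'=n-K$ agents *ordinary*. Note that $K\le5/p\le5n^{1/3}$. Choose $k\in[n',2n')$ with $k\equiv m\pmod{n'}$.

*The absorbers' bundles.* Divide $k$ into $K$ quotas that differ by at most one. Each quota lies between $np/6$ and $0.6np$. Set aside a pool of $3n$ chores. The absorbers in turn fill their quotas from the pool with chores of rank at most $p$. At least $n$ chores are available at each turn and $np\ge n^{2/3}$, so w.h.p. this succeeds by Lemma 2.1. Each absorber has cost at most $npQ(p)\le Q(u)$.

For an absorber $i$ and any agent $i'\ne i$, the expected number of pool chores with $U_i(j)\le p$ and $U_{i'}(j)\le0.01$ is $0.03np$. W.h.p. this number is at most $np/12$ for all such pairs. In that case,
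$$d_{i'}(A_i)\ge\frac{np}{12}\,Q(0.01)=\Omega(n^{2/3}).\tag{4}$$

*Packages.* From the chores outside the pool, form $3n$ left groups and $3n$ right groups, each with $3r$ chores. For a group $v$ and an absorber $i$, let $Z_{vi}$ indicate that all chores of $v$ have rank at most $u$ for $i$. These indicators are independent with mean $\rho=u^{3r}\le1/2$. Since $u^r\le p\log n$,
$$K\rho^2\le5u^{5r}\log n\le5\cdot2^{-10}\log n.$$

A left group $v$ and a right group $w$ are *compatible* if no absorber $i$ has $Z_{vi}=Z_{wi}=1$. The union of two compatible groups costs every absorber at least $Q(u)$. To find many disjoint compatible pairs, define the weights
$$y_{vw}=\frac1{3n}\prod_{i=1}^K\left(1-\frac{(Z_{vi}-\rho)(Z_{wi}-\rho)}{(1-\rho)^2}\right).$$
They are nonnegative and vanish on incompatible pairs. Conditioned on the indicators of one group, the $3n$ weights at that group are independent, each with mean $1/(3n)$. In addition,
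$$\mathbb E[(3ny_{vw})^2]=\left(1+\frac{\rho^2}{(1-\rho)^2}\right)^K\le e^{4K\rho^2}\le n^{0.02}.$$
So the total weight $Y_v$ at any left or right group $v$ satisfies $\mathbb E[(Y_v-1)^2]\le n^{-0.98}$. By Markov's inequality, w.h.p. $\sum_v|Y_v-1|=o(n)$.

Removing the excess weight at each group now leaves a fractional matching of value $3n-o(n)$ on compatible pairs. In a bipartite graph, the fractional and integral matching numbers are equal. Hence there are $2n'$ disjoint compatible pairs. We call their unions *packages*.

*The ordinary agents' bundles.* All choices so far depend only on the absorbers' ranks. For the ordinary agents, the package costs are therefore independent sums of $6r$ samples from $\mathcal D$. The distribution of such a sum is non-atomic, and its support has minimum $0$. We check that its quantile function $Q'$ satisfies (3) for $n'$ agents.

Let $\eta=Q(\delta/3)$. If the sum is at most $3r\eta$, then at least half of its terms have rank at most $\delta/3$. By Markov's inequality, this has probability at most $2\delta/3$, so $Q'(\delta)\ge3r\eta$. On the other hand, $F(\eta/6)>0$ because $a=0$. So the sum is at most $r\eta$ with probability at least $F(\eta/6)^{6r}=n^{-o(1)}$. This gives $Q'((n')^{-0.9})\le r\eta$, as required.

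By Lemma 3.3, w.h.p. we can give two packages to each ordinary agent without envy among these agents. The number of remaining chores, $m-k-12rn'$, is a multiple of $n'$ and is at least $2n'$. We divide them among the ordinary agents by applying Lemma 3.3 to $O(r)$ blocks.

Ordinary agents do not envy one another. Absorbers do not envy ordinary agents, since each ordinary agent holds a package. Finally, every agent has cost $O(\log n)$, so by (4) nobody envies an absorber. ∎

*Proof of Theorem 1.1.* Let $r=\kappa(n)=o(\log n)$. Depending on which condition holds, apply Lemma 3.4 or Lemma 3.5 to a fixed set of $m'$ chores, where $m'\equiv m\pmod n$ lies in the range of that lemma. Since $m'<(240r+1)n$, the number of other chores is a multiple of $n$ and is at least $2n$. Allocate them using Theorem 1.5, and take the union of the two allocations. ∎

## 4 Linear Thresholds

By Theorems 1.1 and 1.2, the threshold is linear exactly when $\kappa$ is bounded. This section proves Theorems 1.3 and 1.4.

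### 4.1 Characterization and Examples

*Proof of Theorem 1.3.* We may assume that $c\le1$. Suppose that $p$ satisfies (A$_r$). Then $p=F(Q(p))\le F(n^{-2/3})=O(n^{-2c/3})$, so $p\log n\le n^{-c/2}$. It follows that
$$2q_n\le npQ(p)\le Q(n^{-c/(2r)}).$$
Thus the spreading condition holds for $\lceil2r/c\rceil$, which proves that $\kappa=\Theta(\sigma)$. It remains to show that $\sigma$ is bounded if and only if (1) holds. This part does not use the upper bound on $F$.

Assume (1), so that $a=0$. Fix an integer $r\ge\max\{C,2\}$ and let $x=Q(n^{-1/r})$, which tends to $0$. Then $F(x/2)\ge F(x)^r=1/n$. Hence $q_n\le Q(1/n)\le x/2$, and (S$_r$) holds.

Conversely, suppose that (S$_r$) holds for a fixed $r$ and all large $n$. Since $q_n\ge(1-1/n)Q(n^{-2})$, there is a constant $\theta<1$ with $Q(n^{-2})\le\theta Q(n^{-1/r})$ for all large $n$. For small $v>0$, taking $n=\lceil v^{-r}\rceil$ gives $Q(v^{3r})\le\theta Q(v)$. Iterating, we find a constant $C$ with $Q(v^C)\le Q(v)/2$ for all small $v$.

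In particular $a=0$, so $F$ is positive on $(0,1]$. For small $x$, let $v=F(x)$. Then $Q(v)\le x$, and so $F(x/2)\ge F(Q(v^C))=F(x)^C$. ∎

We now verify the table in Section 1.1. Theorem 1.3 applies to all six rows, and the first two satisfy (1). For the others, write $y=\log n$, so that (S$_r$) reads $r\,(Q(e^{-y/r})-q_n)\ge q_n$.

In the third row, $q_n=(1+O(1/y))/\log y$. For $r\le\log^2y$, the condition becomes $r\log r\ge(1+o(1))\log y$. Hence $\sigma=\Theta(\log y/\log\log y)$.

In the last three rows, $q_n-a=o(Q(e^{-y/r})-a)$ whenever $r\to\infty$ and $r=o(y)$. The condition then becomes $r\,(Q(e^{-y/r})-a)\ge a+o(1)$. Its left side has order $r(r/y)^{1/\gamma}$, $re^{-y/r}$ and $r\exp(-e^{y/r})$, respectively. So $\sigma$ has order $y^{1/(1+\gamma)}$, $y/\log y$ and $y/\log\log y$.

The next example shows that the absorbing condition is needed in general.

**Proposition 4.1.** *There is a non-atomic distribution on $[0,1]$ that violates (1) and has $\kappa(n)=2$ for all large $n$. For $m=\lfloor500.5n\rfloor$ and an infinite sequence of $n$, w.h.p. envy-free allocations exist and each of them gives some agent at least $n^{3/4}/8$ chores.*

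*Proof.* Let $v_0=1$ and $b_0=1/2$. For $k\ge1$, let $v_k=2^{-k!}$ and $b_k=b_{k-1}v_{k+1}^3/2$. Define $Q(u)=b_k(1+u)$ for $u\in(v_{k+1},v_k]$. This function is strictly increasing, so it defines a non-atomic distribution.

If $v_k^{-3}\le n<v_{k+1}^{-3}$ with $k\ge2$, then $nv_kQ(v_k)\le b_{k-1}\le Q(u)$ for all $u>v_k$. Hence (A$_2$) holds with $p=v_k$.

Now take $n=v_k^{-k}$. Since $v_{k+1}=v_k/n$, we have $q_n\ge(1-v_k)b_k$, whereas $Q(n^{-1/k})=(1+v_k)b_k$. So (S$_k$) fails for large $k$. Thus $\sigma$ is unbounded, and (1) fails by the preceding proof. The last claim follows from Theorem 1.1 and from Lemma 3.2 with $s=500$ and $r=k$. ∎

### 4.2 Non-Existence

In the rest of this section, $\mathcal D$ is as in Theorem 1.4, so $Q(e^{-y})=(1+y)^{-1/\gamma}$. Let $s=\lfloor c\rfloor$ and $\theta=s\,(s/(s+1))^\gamma$. The sequence $\gamma_s$ is increasing, so $\theta<1$ if $s<k$ and $\theta>1$ if $s\ge k$.

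*Proof of Theorem 1.4 for $c<k$.* If $s=0$, some bundle is empty and is envied, so let $s\ge1$. Since $\theta<1$, we can fix $\epsilon\in(0,s+1-c)$ such that
$$s\left(\frac{s}{1-\epsilon}\right)^{1/\gamma}<(s+1)(1+\epsilon)^{-1/\gamma}.$$
For $u=n^{-(1-\epsilon)/s}$, this gives $sQ(u)<(s+1)Q(n^{-1-\epsilon})$. In an envy-free allocation, an agent who holds more than $s$ chores must therefore be $u$-shielded or have a rank below $n^{-1-\epsilon}$. By Lemma 3.1 and Markov's inequality, w.h.p. every allocation has $O(n^{1-\epsilon}\log n)$ agents of these two kinds.

W.h.p. all ranks are at least $n^{-3}$. Every agent has cost at most $s$, so she holds at most $s/Q(n^{-3})=O((\log n)^{1/\gamma})$ chores. An envy-free allocation would thus contain at most $sn+o(n)<m$ chores, which is impossible. ∎

### 4.3 Existence

*Proof of Theorem 1.4 for $c>k$.* Here $s\ge2$ and $\theta>1$. Fix $\epsilon\in(0,0.1]$ with $\theta(1-\epsilon)>1+s\epsilon$, and let $z=Q(p_+)$. Applying Lemma 3.3 to blocks, w.h.p. we obtain an envy-free allocation of the first $sn$ chores in which each agent receives $s$ cheap chores.

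Call agent $i$ *tight* if some $s$ of these chores are all cheap for one other agent and together cost $i$ less than $(s+1)z$. For a fixed set of $s$ chores, the sum $E=\sum_j\log(1/U_i(j))$ consists of $s$ independent standard exponential variables. By convexity, the set costs $i$ at least $s(1+E/s)^{-1/\gamma}$. If this is less than $(s+1)z$, then
$$E>\theta(1-\epsilon)\log n-s,$$
which has probability $n^{-\theta(1-\epsilon)+o(1)}$. Therefore, $i$ is tight with probability at most
$$n\,(mp_+)^s\,n^{-\theta(1-\epsilon)+o(1)}=n^{1+s\epsilon-\theta(1-\epsilon)+o(1)}=o(1).$$
By Markov's inequality, w.h.p. only $o(n)$ agents are tight.

At most $(c-s)n$ chores remain, where $c-s<1$, and their ranks are independent of everything used so far. By Lemma 2.2, w.h.p. they can be matched to agents who are not tight, using cheap pairs. Each recipient then has cost at most $(s+1)z$, while every other bundle costs her at least that much. The other agents' costs are unchanged, so the allocation is envy-free. ∎

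## 5 Discussion

We have determined the order of the envy-freeness threshold for every non-atomic distribution of disutilities on $[0,1]$. For bounded densities, the advantage of chores found by Manurangsi and Suksompong [2025] comes from having enough probability near zero. Very little is required: the tail $\exp(-x^{-\gamma})$ suffices for every $\gamma>0$, although the tail $\exp(-e^{1/x})$ does not. Our constructions use only greedy choices and bipartite matchings, so they run in polynomial time given the ranks and the parameters $r$ and $p$.

Several questions remain. We have not optimized the constants in Theorems 1.1 and 1.2, and our results do not narrow the gap between $1.1256n$ and $2n$ for PDF-bounded distributions. Theorem 1.4 leaves open the boundary values $\gamma=\gamma_k$ and the behavior when $m/n$ tends to an integer without being one. It would also be interesting to find the corresponding classification for goods with unbounded utilities, where a single exceptionally valuable good can create envy on its own.
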